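# On the time needed for semi-universality with $S_n$-equivariant $k$-body gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation-equivariant circuits on $n$ qubits are semi-universal already with one- and two-body generators: they reach every equivariant unitary up to one phase per invariant subspace. Generators of higher bodyness contribute only phases to the reachable group. Here we determine how long such circuits must run. We allow all $S_n$-equivariant $k$-body generators of bounded interaction strength per qubit, with one-body terms free of charge. The target must be reached up to the subspace phases, with an error between an inverse polynomial in $n$ and $1/2$. For every $2\le k\le n/2$, we prove that the worst-case time is $n^{3+o(1)}/k$. If only one invariant subspace has to be controlled, the worst case over subspaces and targets is $n^{2+o(1)}/\sqrt k$. In particular, with collective rotations and one-axis twisting, the optimal worst-case twisting angle for unitaries on the symmetric subspace is $n^{1+o(1)}$.

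## I. Introduction

Equivariant Quantum Neural Networks (QNNs) build the symmetry of a task into the gates of a circuit. Their expressiveness is usually studied through the Dynamical Lie Algebra (DLA), which describes the unitaries available when the circuit may run forever. This analysis shows that symmetry and few-bodyness together can prevent universality [1].

For qubit permutations, the DLA was determined by Kazi, Larocca and Cerezo [2], building on and correcting Ref. [3]. Two-body gates produce independent special unitaries in all invariant subspaces, and $k$-body gates add only $\lfloor k/2\rfloor-1$ central directions. The DLA does not say how much interaction time this expressiveness requires, or whether many-body gates reduce that time.

The closest quantitative results concern the symmetric subspace and two-body gates. Gutman *et al.* [4] report a construction with $O(n^4)$ rotations and squeezing operations. Lutz, Trivedi and Cirac [5] give an explicit polynomial-time compilation that addresses one pair of Dicke states at a time. Speed limits for preparing particular states have been studied numerically [6]. With an ancillary oscillator, all equivariant unitaries become reachable [7]. To our knowledge, the optimal exponent of the control time has not been determined, even for two-body gates on the symmetric subspace.

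In this work we determine these exponents for all $2\le k\le n/2$, for approximate synthesis up to subspace phases with bounded interaction strength per qubit. First, we prove that most equivariant unitaries require time $\Omega(n^3/(k\log^4n))$. Second, we construct circuits that match this bound up to a factor $n^{o(1)}$. Third, we show that the hardest single subspace can be controlled faster, by a factor $n^{1+o(1)}/\sqrt k$. Subspace controllability and semi-universality, which hold simultaneously in Ref. [2], therefore have polynomially different costs.

## II. Results

### A. Background: invariant subspaces and interaction time

Let $\mathbf J=(J_x,J_y,J_z)$ be the total spin, with $J_x=\frac12\sum_iX_i$ and so on. By Schur–Weyl duality, an $S_n$-equivariant operator has the form $A=\bigoplus_jA_j\otimes I$. Here $j\in\{n/2,n/2-1,\dots\}$ is nonnegative, and $A_j$ acts on the spin-$j$ space $V_j$, which we call a *sector*. The symmetric subspace is the sector $j=n/2$.

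Theorem 1 of Ref. [2] shows that the DLA of
$$\mathcal G_2=\Big\{\sum_iX_i,\ \sum_iY_i,\ \sum_{i<i'}Z_iZ_{i'}\Big\}$$
contains $\bigoplus_j\mathfrak{su}(V_j)$. Up to global phases, these generators give the collective rotations and the *twists* $e^{-i\theta J_z^2}$. Since the sector phases cannot all be controlled, we use the bi-invariant pseudometrics
$$d_j(U,V)=\min_\varphi\|U_j-e^{i\varphi}V_j\|,\qquad d_{\le R}=\max_{j\le R}d_j,$$
where $\|\cdot\|$ is the operator norm.

**Definition 1 (Strength and time).** A *$k$-body generator* is an equivariant operator $H=\sum_{|S|\le k}h_S$, where $h_S$ is Hermitian and acts on the qubits in $S$. Its *strength* $s(H)$ is the minimum, over such decompositions, of
$$\max_i\sum_{S\ni i,\ |S|\ge2}\|h_S\|.$$
The *time* of a circuit $\prod_le^{-i\theta_lH_l}$, with real $\theta_l$, is $\sum_l|\theta_l|\,s(H_l)$.

This is the usual extensive normalization. Rotations take no time, and a twist by $\theta$ takes time at most $n|\theta|$. The number of gates is unrestricted.

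**Definition 2 (Control times).** Let $T_{\rm semi}(n,k,\varepsilon)$ be the infimum of the times $T$ such that every equivariant unitary is within $\varepsilon$, in $d_{\le n/2}$, of a $k$-body circuit of time at most $T$. Define $T_j$ in the same way using $d_j$, and let $T_{\rm sub}=\max_jT_j$.

### B. Main results

**Theorem 1.** *Fix $K\ge1$. There are $c,C>0$ such that, for all sufficiently large $n$, all $2\le k\le n/2$ and all $n^{-K}\le\varepsilon\le1/2$,*
$$\frac{c\,n^3}{k\log^4n}\le T_{\rm semi}(n,k,\varepsilon)\le\frac{n^3}{k}\,e^{C\sqrt{\log n}},$$
$$\frac{c\,n^2}{\sqrt k\,\log^3n}\le T_{\rm sub}(n,k,\varepsilon)\le\frac{n^2}{\sqrt k}\,e^{C\sqrt{\log n}}.$$
*The lower bounds hold for all targets outside a set of Haar measure $e^{-cn}$. For the second bound, this refers to a suitable sector with $j=\Theta(n/\sqrt k)$.*

Thus bodyness speeds up semi-universal control by a factor $k$, up to $n^{o(1)}$. Even interactions among half of the qubits leave a time of $n^{2+o(1)}$. In contrast, time $\pi$ suffices for $k=n$, because every equivariant unitary is $e^{-iH}$ with $H$ equivariant and $\|H\|\le\pi$.

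For $k=2$, the three generators in $\mathcal G_2$ attain the optimal exponents.

**Theorem 2.** *Let $n$ and $\varepsilon$ be as in Theorem 1, and consider circuits generated by $\mathcal G_2$. The optimal worst-case twisting angle $\sum|\theta|$ for error $\varepsilon$, up to sector phases, lies*

- *between $c\,n^2/\log^4n$ and $n^2e^{C\sqrt{\log n}}$ when all sectors are controlled;*
- *between $c\,n/\log^3n$ and $n\,e^{C\sqrt{\log n}}$ when only the symmetric subspace is controlled.*

The full proofs are in the Supplemental Material. We describe here the two statements on which they rest.

Counting reachable unitaries is a standard route to control-time bounds [8]. A two-body interaction of strength one has norm of order $n$, so one might expect it to fix about $n$ parameters per unit time. With $\Theta(n^3)$ parameters in the target, this would suggest only $T\gtrsim n^2$. The next result shows that the true rate is at most polylogarithmic.

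**Proposition 1.** *Let $R=n/2$ if $k=2$, and $R=n/(240\sqrt k)$ if $3\le k\le n/2$. For an absolute constant $c_0>0$, the $k$-body circuits of time at most $c_0\sqrt k$ have an $n^{-4}$-net of size $e^{O(\log^4n)}$ for $d_{\le R}$. For each $j\le R$, they have such a net of size $e^{O(\log^3n)}$ for $d_j$.*

The scale $n/\sqrt k$ is the accuracy with which a sample of $k$ qubits determines the total spin. Below it, a $k$-body generator behaves like a low-degree polynomial in $\mathbf J$. Above it, a $k$-body generator can recognize different regions of the spectrum and drive them in parallel. This gives the matching construction.

**Proposition 2.** *There is an absolute constant $R_0$ with the following property. Fix $K$, and let $n$ be large, $2\le k\le n/2$ and $R_0\le R\le n/2$. Let $U$ be an equivariant unitary with $U_j=I$ for $j\le R/2$. Then some $k$-body circuit $V$ of time $(n^3/k)e^{O(\sqrt{\log n})}$ satisfies $d_{\le R}(U,V)\le n^{-K}$. For a single $j\in(R/2,R]$, the bound $d_j(U,V)\le n^{-K}$ can be achieved in time $(n^2/\sqrt k)e^{O(\sqrt{\log n})}$.*

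## III. Discussion

Our results show how far the semi-universality theorem of Ref. [2] can be made quantitative. For $2\le k\le n/2$, all $k$-body gate sets generate the same group modulo phases, while their control times range from $n^{3+o(1)}$ down to $n^{2+o(1)}$. The lower bounds ignore sector phases, so they are independent of the central obstruction to universality.

Several questions remain open. We have not closed the factor $n^{o(1)}$ between the bounds, treated exact synthesis, or determined the crossover for $n/2<k<n$. For large $k$, our circuits use general $k$-body generators. The lower bounds also cover the smaller generating sets of Ref. [2], whose many-body terms are diagonal, but they need not be tight for those sets.

## References

1. I. Marvian, Nat. Phys. **18**, 283 (2022).
2. S. Kazi, M. Larocca and M. Cerezo, *On the universality of $S_n$-equivariant $k$-body gates*, arXiv:2303.00728.
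3. F. Albertini and D. D'Alessandro, J. Math. Phys. **59**, 052102 (2018).
4. N. Gutman, A. Gorlach, O. Tziperman, R. Ruimy and I. Kaminer, arXiv:2312.01506.
5. M. Lutz, R. Trivedi and J. I. Cirac, arXiv:2609.40162.
6. I. Pannier-Günther, V. Buchemmavari, P. M. Poggi and I. H. Deutsch, arXiv:2606.02283.
7. P. Deliyannis and I. Marvian, arXiv:2506.03453.
8. S. Lloyd and S. Montangero, Phys. Rev. Lett. **113**, 010502 (2014).
9. D. Abanin, W. De Roeck, W. W. Ho and F. Huveneers, Commun. Math. Phys. **354**, 809 (2017).
10. E. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019), Theorem 5.17.
11. M. Reck, A. Zeilinger, H. J. Bernstein and P. Bertani, Phys. Rev. Lett. **73**, 58 (1994).
12. M. Keyl and R. F. Werner, Phys. Rev. A **64**, 052311 (2001).
13. W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).
14. B. Pryor and N. Khaneja, J. Chem. Phys. **125**, 194111 (2006).
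15. S. Kwapień and A. Pełczyński, Studia Math. **34**, 43 (1970).
16. M. Suzuki, Phys. Lett. A **146**, 319 (1990).
17. A. M. Childs and N. Wiebe, J. Math. Phys. **54**, 062202 (2013).

---

# Supplemental Material

Supplementary Note 1 fixes notation. Notes 2 and 3 prove Proposition 1 and the lower bounds. Notes 4 and 5 prove Proposition 2 and the upper bounds.

## Supplementary Note 1: Notation

Throughout, $n$ is large. A quantity is *negligible* if it is $e^{-\Omega(\log^2n)}$. We write $f\lessapprox g$ for $f\le g\,e^{O(\sqrt{\log n})}$, where the constant may depend on $K$.

For an operator $h$ on $\ell$ qubits, $\Phi(h)$ denotes the average of $h\otimes I$ over all permutations of the $n$ qubits. If $h$ is Hermitian and $\ell\le k$, then $\Phi(h)$ is a $k$-body generator of strength at most $\ell\|h\|/n$.

The vectors $|j,m\rangle$ form the standard basis of $V_j$. With $J_\pm=J_x\pm iJ_y$,
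$$J_+|j,m\rangle=\kappa(j,m)|j,m+1\rangle,\qquad \kappa(j,m)^2=(j+\tfrac12)^2-(m+\tfrac12)^2.$$

A *word* of length $|w|=a$ is a product $w=(u_1\cdot\mathbf J)\cdots(u_a\cdot\mathbf J)$ with real unit vectors $u_i$. Words span the algebra $\mathcal A_R=\bigoplus_{j\le R}\mathrm{End}(V_j)$. For $r\ge R$, define on $\mathcal A_R$
$$\|X\|_r=\inf\Big\{\sum_w|x_w|\,r^{|w|}\ :\ X=\sum_wx_ww\Big\}.$$
This norm is submultiplicative, increasing in $r$, and invariant under conjugation by rotations. It dominates the operator norm on $\mathcal A_R$.

## Supplementary Note 2: Proof of Proposition 1

We first control the evolution of $\mathbf J$ in the Heisenberg picture. Part (a) uses the shrinking-radius argument familiar from prethermalization theory [9].

**Lemma 1.**

*(a) Let $\rho\ge4R$. Suppose that $\dot U=X(t)U$ in $\mathcal A_R$, with $U(0)=I$ and $\int\|X(t)\|_\rho\,dt\le\rho/(8e)$. Then $\|U^{-1}(u\cdot\mathbf J)U\|_{\rho/4}\le\rho$ for every unit vector $u$. The operators $X(t)$ need not be skew-Hermitian.*

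*(b) If two unitaries satisfy $\|U^\dagger J_aU-V^\dagger J_aV\|\le\delta$ on sector $j$ for $a=x,y,z$, then $d_j(U,V)\le11\delta$.*

*Proof.* (a) We have $[u\cdot\mathbf J,v\cdot\mathbf J]=i(u\times v)\cdot\mathbf J$. Hence the commutator of words of lengths $a$ and $b$ is a sum of $ab$ words of length $a+b-1$, with coefficients of modulus at most one. For $r'<r\le\rho/2$ we have $ar'^a\le\rho^a$ and $br'^{b-1}\le r^b/(r-r')$. Therefore
$$\|[X,Y]\|_{r'}\le\frac{\|X\|_\rho\|Y\|_r}{r-r'}.$$
Expand $U^{-1}(u\cdot\mathbf J)U$ in time-ordered nested commutators. In the term of order $q$, reduce the radius from $\rho/2$ to $\rho/4$ in $q$ equal steps. That term has norm at most
$$\frac\rho2\Big(\frac{4q}\rho\Big)^q\frac1{q!}\Big(\frac\rho{8e}\Big)^q\le\frac\rho2\,2^{-q}.$$
Summing over $q\ge0$ proves the claim.

(b) The unitary $W=UV^\dagger$ satisfies $\|[W,J_a]\|\le\delta$. Thus $\|gWg^\dagger-W\|\le\pi\sqrt3\,\delta$ for every rotation $g$. Averaging over $g$ and using Schur's lemma shows that $W$ is within $\pi\sqrt3\,\delta$ of a scalar. It is then within $2\pi\sqrt3\,\delta$ of a phase. ∎

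For the rest of this note, let $R$ be as in Proposition 1 and put $\rho=8R$.

**Lemma 2.** *Every $k$-body generator can be written as $H=\alpha I+v\cdot\mathbf J+X$, with $\alpha$ and $v$ real and $\|X\|_\rho=O(s(H)\,n/k)$.*

*Proof.* We use the symmetrized Pauli strings of Ref. [2]. For $\mathbf a=(a_1,a_2,a_3)$, put $\nu=a_1+a_2+a_3$. Let $\bar P_{\mathbf a}$ be the average of the $n$-qubit strings with $a_1$ symbols $X$, $a_2$ symbols $Y$ and $a_3$ symbols $Z$.

Fix $2\le\ell\le k$. On $\ell$ qubits, the number of such strings is
$$N_{\mathbf a}=\frac{\ell!}{a_1!\,a_2!\,a_3!\,(\ell-\nu)!}.$$
Put $B_{\mathbf a}=\sqrt{N_{\mathbf a}}\,\bar P_{\mathbf a}$. The squared Pauli coefficients of a Hermitian $\ell$-qubit operator $h$ sum to at most $\|h\|^2$. By Cauchy–Schwarz,
$$\Phi(h)=\sum_{\nu\le\ell}\gamma_{\mathbf a}B_{\mathbf a},\qquad\gamma_{\mathbf a}\in\mathbb R,\quad|\gamma_{\mathbf a}|\le\|h\|.$$

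Since $X$ anticommutes with $Y$ and $Z$,
$$\{J_x,\bar P_{\mathbf a}\}=(n-\nu)\bar P_{\mathbf a+\mathbf e_1}+a_1\bar P_{\mathbf a-\mathbf e_1}.$$
For $\nu<\ell$, this becomes
$$B_{\mathbf a+\mathbf e_1}=\frac{\sqrt{\ell-\nu}}{(n-\nu)\sqrt{a_1+1}}\{J_x,B_{\mathbf a}\}-\frac{\sqrt{(\ell-\nu)(\ell-\nu+1)}}{n-\nu}\sqrt{\frac{a_1}{a_1+1}}\,B_{\mathbf a-\mathbf e_1}.$$
The other two directions are analogous. Let $\beta_\nu$ be the largest $\|B_{\mathbf a}\|_\rho$ at level $\nu$, and let $\beta_{-1}=0$. Using $\ell\le n/2$, we obtain
$$\beta_{\nu+1}\le\frac{4\rho\sqrt\ell}{n}\,\beta_\nu+\frac{\ell}{n-1}\,\beta_{\nu-1}.$$

For $k=2$, this gives $\beta_2=O(1)$. For $k\ge3$, we have $\rho=n/(30\sqrt k)$, so the two coefficients are at most $\frac2{15}\sqrt{\ell/k}$ and $\frac23\,\ell/k$. Since $\frac2{15}(0.9)+\frac23<0.9^2$, induction gives $\beta_\nu\le(0.9\sqrt{\ell/k})^\nu$.

There are $\binom{\nu+2}2$ triples at level $\nu$. In both cases, the part of $\Phi(h)$ with $\nu\ge2$ therefore has $\|\cdot\|_\rho$-norm $O(\ell\|h\|/k)$.

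Finally, equivariance gives $H=\sum_S\Phi(h_S)$, and an optimal decomposition satisfies $\sum_{|S|\ge2}|S|\,\|h_S\|\le n\,s(H)$. Summing over $S$ completes the proof. ∎

*Proof of Proposition 1.* Let $U$ be a circuit of time at most $c_0\sqrt k$. Pass to the interaction picture of the scalar and linear terms in Lemma 2. This writes $U=GU'$, where $G$ is a rotation times a phase. By rotation invariance, the generator of $U'$ has integrated $\|\cdot\|_\rho$-norm $O(c_0n/\sqrt k)$. For small $c_0$, this is at most $\rho/(8e)$. Lemma 1(a) then gives
$$\|U^\dagger J_aU\|_{2R}\le8R.$$

Discarding words longer than $L$ changes $U^\dagger J_aU$ by at most $16R\,2^{-L}$ in operator norm on $\mathcal A_R$. Take $L=\lceil7\log_2n\rceil$, so that this error is $O(n^{-6})$.

The remaining words lie in the span of the ordered monomials $J_x^{a_1}J_y^{a_2}J_z^{a_3}$ of degree at most $L$. This span has dimension $D=O(L^3)$. On a single sector, $\mathbf J^2$ is a scalar, so we may require $a_3\le1$ and obtain $D=O(L^2)$.

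The truncated operators have norm $O(n)$. A volume bound therefore partitions the circuits into $e^{O(D\log n)}$ classes, within each of which all three operators $U^\dagger J_aU$ vary by at most $n^{-5}$. By Lemma 1(b), one representative from each class gives the net. ∎

## Supplementary Note 3: Proof of the lower bounds in Theorems 1 and 2

We use the following concentration inequality [10]. If $F$ is $\lambda$-Lipschitz on $U(N)$ for the Hilbert–Schmidt distance, then under Haar measure
$$\Pr(F\ge\mathbb EF+t)\le e^{-(N-2)t^2/(24\lambda^2)}.$$
The function $|\mathrm{Tr}\,W|$ is $\sqrt N$-Lipschitz and has mean at most one. It is at least $N/2$ whenever $W$ is within distance one of a phase. For $j\ge1$, a $d_j$-ball of radius one thus has measure $e^{-\Omega(j^2)}$. The sectors are independent, so a $d_{\le R}$-ball of radius one has measure $e^{-\Omega(R^3)}$.

Take $R$ from Proposition 1. Cut a circuit of time $T\le n^3$ into $O(1+T/\sqrt k)$ pieces of time at most $c_0\sqrt k$, splitting gates where necessary. Replacing every piece by a net point introduces a total error $O(1/n)\le1/2$. The targets within $1/2$ of such a circuit therefore have measure at most
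$$\exp\Big(O\big((1+T/\sqrt k)\log^4n\big)-\Omega(R^3)\Big).$$

Here $R=\Theta(n/\sqrt k)=\Omega(\sqrt n)$. For $T=cn^3/(k\log^4n)$ with $c$ small, the measure is $e^{-\Omega(R^3)}$.

For the largest sector $j\le R$, the same argument applies with $\log^3n$ and $R^2$ in place of $\log^4n$ and $R^3$. It gives the lower bound on $T_{\rm sub}$, with an exceptional set of measure $e^{-\Omega(R^2)}\le e^{-cn}$.

When $k=2$, that sector is the symmetric subspace. A circuit generated by $\mathcal G_2$ has time at most $n$ times its twisting angle. The lower bounds in Theorem 2 follow. ∎

## Supplementary Note 4: Proof of Proposition 2

The proof has four steps:

- We decompose the target into $O(R)$ layers of two-level gates.
- We build $k$-body operators that act only near a chosen value of $(j,m)$.
- We realize the generator of a whole layer to first order by Fourier synthesis.
- We remove the higher orders at cost $e^{O(\sqrt{\log n})}$.

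Call the sectors $R/2<j\le R$ the *shell*, and put
$$\Delta=\frac{n\log n}{\sqrt k},\qquad p=\frac kn.$$
The shell is *small* if $R<100\Delta$, in which case the only admissible *step* is $b=1$. Otherwise it is *large*, and the admissible steps are $b_0=\lfloor R/(100\Delta)\rfloor$ and $b_0+1$. We always have $R/b\le200\Delta$. In a large shell, also
$$b\Delta\le R/50,\qquad b^2\le k,\qquad b\le p\Delta\le\Delta.\tag{1}$$

A level $(j,m)$ is *equatorial* if $m^2\le\frac34j(j+1)$. An *edge* of step $b$ is a pair of equatorial levels $(j,m),(j,m+b)$ in the shell. We label it by $(j,m)$. A *layer* applies $SU(2)$ gates to disjoint edges of one admissible step, and is the identity elsewhere. Distances between labels are taken in the maximum norm.

### Reduction to layers

**Lemma 3.** *On the sectors $j\le R$, the target in Proposition 2 is, up to sector phases, a product of $O(R)$ layers and $O(1)$ rotations.*

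*Proof.* Fix $j$ in the shell, and assume $U_j\in SU(V_j)$. Let $A\subset V_j$ be the span of the non-equatorial levels. Let $A'=gA$, where $g$ is a fixed rotation taking the $z$ axis to the $x$ axis. The ratio $\dim A/\dim V_j$ tends to $1-\sqrt3/2$, so it is less than $1/3$ if $R_0$ is large. The projectors onto these spaces satisfy
$$\Pi_A+\Pi_{A'}\le\frac43\,\frac{J_z^2+J_x^2}{j(j+1)}\le\frac43.$$

Choose an orthonormal basis $v_i$ of $A$ that diagonalizes $\Pi_A\Pi_{A'}\Pi_A$. Its eigenvalues satisfy $\lambda_i\le1/3$. We can write $v_i=\Pi_{A'}v_i+\sqrt{1-\lambda_i}\,q_i$ with orthonormal $q_i\perp A'$. Choose also orthonormal vectors $e_i\perp A+A'$. Let $W\in SU(A'^\perp)$ rotate each plane spanned by $q_i,e_i$ through an angle of cosine $-\lambda_i/(1-\lambda_i)$. Then $\langle v_l,Wv_i\rangle=0$ for all $l,i$.

Thus $V_j=A\oplus WA\oplus C$ orthogonally, with $\dim C>\dim A$. Some $U_1\in SU(A^\perp)$ maps $U_jA$ into $A\oplus C$. Some $U_2\in SU(A\oplus C)=W\,SU(A^\perp)\,W^\dagger$ then makes $U_2U_1U_j$ the identity on $A$. Hence $U_j$ is a product of five elements of $SU(A^\perp)$ and $g\,SU(A^\perp)\,g^\dagger$. The pattern is independent of $j$, and the rotations cancel on $j\le R/2$.

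By Givens elimination in the triangular arrangement [11], an element of $SU(N)$ is a product of at most $2N$ rounds of $SU(2)$ gates on disjoint neighboring pairs. We apply this to all sectors in parallel. This proves the lemma for a small shell.

In a large shell, consider a gate on the levels $(m,m+1)$. There are at least $j>R/2$ equatorial levels, so one of $m+1+b_0$ and $m-b_0$ is equatorial. In the first case, exchange $m+1$ with $m+1+b_0$ by an $SU(2)$ gate, apply a gate of step $b_0+1$, and undo the exchange. The second case is symmetric. Within a round, each level belongs to at most three of the resulting triples. The triples therefore split into seven classes of disjoint triples, and each round costs $O(1)$ layers. ∎

### Localized $k$-body operators

The next construction estimates $(j,m)$ from the spin of $k$ qubits, in the spirit of spectrum estimation [12].

**Lemma 4.** *In a large shell, each edge $c$ of step $b$ has an associated $k$-qubit operator $h_c$ that raises the $z$-spin by $b$. Writing $y_c(j,m)=\langle j,m+b|\Phi(h_c)|j,m\rangle$, the following hold.*

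1. *If the edges in the sum are $11\Delta$-separated, then $\|\sum_c\gamma_ch_c\|=O(\max_c|\gamma_c|)$.*
2. *If $|x-c|>3\Delta$, then $y_c(x)$ is negligible.*
3. *If $x$ is an edge with $|x-c|\le\Delta$, then $|y_c(x)|=\Omega(1)$.*

*Proof.* Primes will denote spin operators and quantum numbers of the first $k$ qubits. If $(j,m)$ and $(j,m+1)$ are equatorial levels of the shell, then $R/4\le\kappa(j,m)\le2R$. In particular, this holds for $\kappa(c)$. Let $\Pi_c$ project onto $|(j',m')-pc|\le2p\Delta$, and set
$$Q_c=\Big(\frac{J'_+}{p\,\kappa(c)}\Big)^b,\qquad h_c=Q_c\Pi_c.$$

Suppose that $|(j',m')-pc|\le zp\Delta$ with $z\ge1$. By (1) and the formula for $\kappa^2$, each factor occurring in $(J'_+)^b$ satisfies
$$\kappa(j',m'+i)^2\le p^2\kappa(c)^2+O\big(p^2(Rz\Delta+z^2\Delta^2)\big),\qquad0\le i<b.$$
Therefore the weight of the shift $Q_c$ at $(j',m')$ is at most
$$\big(1+O(z\Delta/R)\big)^b=e^{O(z)}.\tag{2}$$
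For separated edges, the projectors $\Pi_c$ are orthogonal. The sum in item 1 is then a weighted shift, and (2) bounds its weights. This proves item 1.

Let $\Psi_{j,m}$ be $|j,m\rangle$ tensored with a fixed purification of the maximally mixed state on the multiplicity space of $V_j$. Permutations act only on that multiplicity space, so
$$y_c(j,m)=\langle\Psi_{j,m+b}|h_c|\Psi_{j,m}\rangle.$$

Measure $(j',m')$ in $\Psi_{j,m}$. The $n$-qubit state is permutation invariant, so $m'$ is the position after $k$ steps of a uniformly random $n$-step path from $0$ to $m$ with increments $\pm\frac12$. Hoeffding's inequality for sampling without replacement [13] gives $\Pr(|m'-pm|\ge t)\le2e^{-2t^2/k}$.

Coupling the qubits one at a time gives an orthonormal basis of the multiplicity space, indexed by the *nonnegative* such paths from $0$ to $j$. In this basis, $j'$ is the position after $k$ steps. By the ballot formula, nonnegative paths form a fraction $(2j+1)/(n/2+j+1)\ge1/(n+1)$ of all paths to $j$. Thus $j'$ obeys the same tail bound with an extra factor $n+1$. For $Z=|(j',m')-p(j,m)|/(p\Delta)$, we conclude that
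$$\Pr(Z\ge z)\le2(n+2)\,e^{-2z^2\log^2n}.\tag{3}$$

If $|x-c|>3\Delta$, then $Z>1$ on the range of $\Pi_c$. Hence $\|\Pi_c\Psi_x\|$ is negligible, which proves item 2.

If $|x-c|\le\Delta$, then $Z>1$ on the range of $I-\Pi_c$. By (2) and (3), the quantity
$$\|Q_c(I-\Pi_c)\Psi_x\|^2\le\mathbb E\big[e^{O(Z)}\mathbf 1_{Z>1}\big]$$
is negligible. We may therefore replace $h_c$ by $Q_c$. A single-qubit raising operator squares to zero, so
$$\Phi\big((J'_+)^b\big)=\frac{\binom kb}{\binom nb}J_+^b.$$
The coefficient is at least $p^b/2$, because $b^2\le k$. For an edge $x=(j,m)$, each ratio $\kappa(j,m+i)/\kappa(c)$ with $0\le i<b$ is at least $e^{-O(\Delta/R)}$. Their product is $\Omega(1)$ by (1), which proves item 3. ∎

### Synthesis to first order

**Lemma 5.** *Data of modulus at most one on a $\delta$-separated subset of the one- or two-dimensional torus can be interpolated by a trigonometric polynomial of degree $O(1/\delta)$ and supremum norm $O(1)$.*

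*Proof.* Use the kernel
$$f(\xi)=\prod_i\Big(\frac{\sin(N\xi_i/2)}{N\sin(\xi_i/2)}\Big)^4\le\min\Big\{1,\Big(\frac\pi{N|\xi|}\Big)^4\Big\}.$$
There are $O(l+1)$ nodes at distance between $l\delta$ and $(l+1)\delta$ from any point. Take $N=\lceil C/\delta\rceil$ with $C$ large. The translates of $f$ to the nodes then have a bounded sum. The interpolation matrix has unit diagonal and off-diagonal row sums at most $1/2$. It is therefore invertible, and the interpolation coefficients have modulus at most two. ∎

Define the commuting unitaries
$$D_1=e^{iJ_z^2/(2R)},\qquad D_2=e^{i\mathbf J^2J_z/R^2},\qquad D^s=D_1^{s_1}D_2^{s_2}\quad(s\in\mathbb Z^2).$$
Conjugation by $D^s$ multiplies $|j,m+b\rangle\langle j,m|$ by $e^{is\cdot\xi(j,m)}$, where
$$\xi(j,m)=\Big(\frac{b(m+b/2)}R,\ \frac{b\,j(j+1)}{R^2}\Big).$$
We use these frequencies for Fourier synthesis, as in ensemble control [14]. Distant edges can share a frequency modulo $2\pi$. Lemma 4 lets us distinguish them.

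**Lemma 6.** *Any set of edges of step $b$ can be split into $O(1)$ classes with the following property. For each class $E$ and each $a:E\to\mathbb C$ with $|a|\le\pi$, there are operators $Y_s$, indexed by $s\in\{-M,\dots,M\}^2$ with $M\lessapprox R/b$, such that:*

1. *each $i(Y_s-Y_s^\dagger)$ is a $k$-body generator of strength $O(1)$;*
2. *on $\mathcal A_R$, the operator $\hat Y(\omega)=\sum_se^{i\omega\cdot s}D^sY_sD^{-s}$ has norm $O(1)$ for every $\omega\in\mathbb R^2$;*
3. *on $\mathcal A_R$, $\hat Y(0)=\sum_{(j,m)\in E}a(j,m)|j,m+b\rangle\langle j,m|$ up to a negligible error.*

*If only one sector of the shell is considered, indices with $s_2=0$ suffice.*

*Proof.* Extend $a$ by zero outside $E$.

*Small shell.* Use one class. The matrix elements $y=\kappa/R$ of $J_+/R$ are at most $2$ on $\mathcal A_R$, and at least $1/4$ on edges. The points $\xi(j,m)$ with $R/4\le j\le R$ are $1/(2R)$-separated on the torus. Lemma 5 gives a bounded polynomial $F_0$ of degree $O(R)$ that equals $a/y$ at the points from $E$ and vanishes at the rest of these points.

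To handle $j<R/4$, let $L=\lceil\log^2n\rceil$ and $x(\xi_2)=(1-\cos\xi_2)/2$. Define
$$G(\xi_2)=\Pr\big[\mathrm{Bin}(L,x(\xi_2))\ge L\,x(3/16)\big].$$
This is a trigonometric polynomial of degree at most $L$ with values in $[0,1]$. By Hoeffding's inequality, $G$ is negligible on $[0,1/8]$, which covers $j<R/4$. Likewise, $1-G$ is negligible on $[1/4,2]$, which covers the shell.

Put $F=F_0G$ and $Y_s=\hat F(s)J_+/R$, where $\hat F(s)$ are the Fourier coefficients. Then $\hat Y(\omega)$ is a weighted shift with weights $y\,F(\xi+\omega)$, and all three claims follow.

*Large shell.* Tile the $(j,m)$ plane by squares of side $\Delta$, and color each square by its two coordinates modulo $12$. The colors define the classes. In each square that meets $E$, choose an edge $c\in E$. Edges of $E$ in other squares are at distance at least $11\Delta$ from $c$.

Consider the labels with $j\le R$ within distance $3\Delta$ of $c$. They have $j\ge R/4$. By (1), their frequencies differ by less than one in each coordinate. Distinct labels have frequencies at least $b/(2R)$ apart. By Lemma 5 and item 3 of Lemma 4, there is a bounded polynomial $F_c$ of degree $O(R/b)$ with $y_c\,F_c(\xi)=a$ at all these labels. Set
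$$Y_s=\Phi\Big(\sum_c\hat F_c(s)\,h_c\Big).$$

The first claim follows from item 1 of Lemma 4. The weights of the shift $\hat Y(\omega)$ are $\sum_cy_c\,F_c(\xi+\omega)$. Each term is $O(1)$, and at any label all but at most one are negligible. This proves the other two claims.

In a single sector, $\xi_1$ alone separates the relevant labels. We then use one-dimensional interpolation and omit $G$. ∎

### Removing the higher orders

The sum of the norms of the $Y_s$ can be polynomially large, so the usual product estimate is too weak. We instead adapt the Dirichlet-kernel argument for triangular truncation [15].

**Lemma 7.** *Suppose that $\sup_\omega\|\sum_{l=1}^Ne^{i\omega l}A_l\|\le\Lambda$, with $N\ge2$. There is an absolute $c>0$ such that, for complex $|t|\le c/(\Lambda\log N)$, the product $e^{tA_N}\cdots e^{tA_1}$ and its inverse are within $O(\Lambda|t|)$ of $I$.*

*Proof.* Write $\hat A(\omega)$ for the sum in the hypothesis, and normalize integrals over the circle to total mass one. The transform of the sequence $(A_l^q)_l$ is the $q$-fold convolution of $\hat A$, so it has norm at most $\Lambda^q$. Hence $B_l=e^{tA_l}-I$ satisfies $\|\hat B(\omega)\|\le\beta:=e^{\Lambda|t|}-1$.

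Let $\chi(\omega)=\sum_{l=1}^Ne^{-i\omega l}$ and $L=\int|\chi|=O(\log N)$. For $1\le l,l'\le N$, we have $\mathbf 1_{l>l'}=\int\chi(\omega)e^{i\omega(l-l')}$. For $q\ge2$, it follows that
$$\sum_{l_1>\dots>l_q}B_{l_1}\cdots B_{l_q}=\int\Big(\prod_{i=1}^{q-1}\chi(\omega_i)\Big)\hat B(\omega_1)\hat B(\omega_2-\omega_1)\cdots\hat B(-\omega_{q-1}).$$
This has norm at most $L^{q-1}\beta^q$, a bound that also holds for $q=1$. Expand $\prod_l(I+B_l)$ and sum over $q$. The distance to $I$ is at most $2\beta$ when $L\beta\le1/2$. For the inverse, reverse the sequence and negate $t$. ∎

The next lemma is the standard recursion for raising the order of a product formula [16, 17].

**Lemma 8.** *Let $C(t)=I+t^dA+O(t^{d+1})$ be an entire, invertible matrix function, with $d\in\{1,2\}$. For each $q>d$, there is a product $C_q(t)$ of at most $3^q$ factors $C(\gamma t)^{\pm1}$, with $0<\gamma\le3^q$, such that $C_q(t)=e^{t^dA}+O(t^q)$.*

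*Proof.* Start with $C_{d+1}=C$, and define
$$C_{q+1}(t)=C_q(\alpha t)\,C_q(\beta t)^{-1}\,C_q(\alpha t),\qquad\alpha=(2-2^{d/q})^{-1/d},\quad\beta=2^{1/q}\alpha.$$
Both $\alpha$ and $\beta$ are at most $3$. The identity $2\alpha^d-\beta^d=1$ preserves the exponential, and $2\alpha^q=\beta^q$ cancels the error of order $t^q$. ∎

From now on, let $q=\lceil\sqrt{\log n}\rceil$, and let $K'$ be a constant sufficiently larger than $K$.

**Lemma 9.** *Rotations and twists of total angle $\lessapprox1/R$ approximate $D_2$ within $n^{2-K'}$ in $d_{\le R}$.*

*Proof.* Evaluating both sides on $|j,m\rangle$ verifies the identity
$$2[J_+^2,J_-^2]+\big[\{J_z,J_+\},\{J_z,J_-\}\big]=(8\mathbf J^2-6)J_z.$$
Each of $J_+^2$ and $\{J_z,J_+\}$ has the form $Q_1+iQ_2$, where $Q_1,Q_2$ are real combinations of squares $(u\cdot\mathbf J)^2$. Hence
$$A=i(\mathbf J^2-\tfrac34)J_z/R^2$$
is a fixed real combination of commutators of operators $i(u\cdot\mathbf J)^2/R$. Note that $e^A$ differs from $D_2$ by a rotation.

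A product of $O(1)$ group commutators of rotated twists gives $C(t)=I+t^2A+O(t^3)$, with twisting angle $O(|t|/R)$. Form $C_q$ using Lemma 8.

With $\rho=4R$, both $\|(u\cdot\mathbf J)^2/R\|_\rho$ and $\|A\|_\rho$ are $O(R)$. Lemma 1(a) therefore applies to $C_q(t)$ and to $e^{t^2A}$ for all complex $|t|\le t_0=c\,9^{-q}$. On that disk, the function
$$C_q(t)^{-1}J_aC_q(t)-e^{-t^2A}J_ae^{t^2A}$$
has norm at most $8R$. It vanishes to order $q$ at zero. By the Schwarz lemma, its norm is at most $8R(|t|/t_0)^q$.

Take $r=\lceil(e^{K'q}/t_0)^2\rceil\lessapprox1$ and $t=r^{-1/2}$. Lemma 1(b) gives
$$d_{\le R}\big(C_q(t)^r,e^A\big)\le88\,rR\,e^{-K'q^2}\le n^{2-K'}.$$
The total twisting angle is $O(r\,9^q/R)\lessapprox1/R$. ∎

*Proof of Proposition 2.* By Euler decomposition, a layer is a product of three exponentials of operators
$$\sum a(j,m)|j,m+b\rangle\langle j,m|-\text{h.c.},\qquad|a|\le\pi.$$
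The edges are disjoint, so each exponential factors over the classes of Lemma 6. Fix one class, and put
$$A_s=D^s(Y_s-Y_s^\dagger)D^{-s},\qquad A=\sum_sA_s,\qquad C(t)=\prod_se^{tA_s}.$$
Order the product by the integer $s_1+(2M+1)s_2$. On $\mathcal A_R$, the operator $A$ equals the desired exponent up to a negligible error.

Item 2 of Lemma 6, evaluated at $\pm(\omega,(2M+1)\omega)$, gives the hypothesis of Lemma 7 with $\Lambda=O(1)$. Form $C_q$ using Lemma 8 with $d=1$, and let $t_0=c\,9^{-q}/\log n$. For complex $|t|\le t_0$, each of its at most $3^q$ factors has norm $1+O(3^{-q})$. Thus $C_q(t)-e^{tA}$ is bounded by a constant on this disk. The Schwarz lemma gives
$$\|C_q(t)-e^{tA}\|=O\big((|t|/t_0)^q\big).$$
With $r=\lceil e^{K'q}/t_0\rceil$, the unitary $C_q(1/r)^r$ is within $n^{1-K'}$ of $e^A$. It consists of $\lessapprox1$ factors $C(t)^{\pm1}$, each with real $|t|\le1$.

We now bound the time of one such factor. Write $e^{tA_s}=D^se^{t(Y_s-Y_s^\dagger)}D^{-s}$ and cancel adjacent powers of $D_1$ and $D_2$. There remain $O(M^2)$ factors $D_1^{\pm1}$ or $D_2^{\pm1}$, together with $O(M^2)$ gates of time $O(1)$. The factor $D_1$ is a twist by $1/(2R)$, and $D_2$ is supplied by Lemma 9. Charging time $n|\theta|$ for each twist, a layer takes time $\lessapprox M^2n/R$.

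There are $O(R)$ layers by Lemma 3, and $M\lessapprox R/b\le200\Delta$. The total time is therefore
$$\lessapprox nM^2\lessapprox n\Delta^2\lessapprox n^3/k.$$
For a single sector, $M^2$ is replaced by $M$, which gives $\lessapprox n\Delta\lessapprox n^2/\sqrt k$.

At most $n^4$ approximations were made, each with error at most $n^{2-K'}$. Taking $K'=K+7$ completes the proof. ∎

## Supplementary Note 5: Proof of the upper bounds in Theorems 1 and 2

First consider the sectors $j\le R_0$. Up to phases, rotations and twists act on them in a way that depends only on the parity of $n$. Apply Theorem 1 of Ref. [2] to a fixed number $n'\ge2R_0$ of qubits of the same parity. It shows that these gates generate the compact connected group $\prod_{j\le R_0}PU(V_j)$. By Chow's theorem, products of bounded total angle contain a neighborhood of the identity. By compactness, twisting angle $O(1)$ suffices for every target on these sectors.

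Next take the radii $R=2^{-i}n/2\ge R_0$, with $i\ge0$, in increasing order. Suppose that the current circuit $V$ approximates the target $U$ on $j\le R/2$. Apply Proposition 2 to the unitary that equals $U_jV_j^\dagger$ on the shell and the identity below it. This corrects the shell. Its action on larger sectors is arbitrary, and is corrected at later stages.

There are $O(\log n)$ stages. Running each with accuracy $n^{-K-1}$ proves the upper bound on $T_{\rm semi}$. The single-sector part of Proposition 2, together with the first paragraph, proves the upper bound on $T_{\rm sub}$.

Finally, for $k=2$ every shell is small. Each $Y_s$ is then a multiple of $J_+$, so the circuit contains only rotations and twists. Every twist was charged time $n|\theta|$. Dividing the time bounds by $n$ gives the upper bounds in Theorem 2. ∎
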